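\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Differentially Private Formation Control:\\ A Scalar Proof of the Corrected Steady-State Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy noise keeps agents from settling exactly into formation. Hawkins and Hale bounded the resulting steady-state error on connected, undirected networks by using a matrix Lyapunov equation and a trace inequality for its solution. This paper derives the bound from one scalar recursion and Parseval's identity. The printed bound needs two corrections: a missing factor of the state dimension on the process noise term, and the stepsize condition $\gamma(\lambda_2+\lambda_N)\le 2$, which the original proof uses implicitly. Here $\lambda_2$ and $\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Examples show that neither correction can be omitted. The same proof gives the exact error, and a matching form of the bound, whenever $\gamma\lambda_N<2$.
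\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that assemble a formation must tell their neighbors where they are, and these messages can expose their trajectories. Differential privacy limits this exposure by adding noise to each transmitted state~\cite{leny}. The noise then enters the feedback loop, so a designer needs to know how much formation error it causes.

Hawkins and Hale~\cite[Theorem~2]{hh} answer this question with a bound in terms of the privacy parameters, the edge weights, and the algebraic connectivity. This bound is their main analytical result, and it supplies the performance constraint in their co-design of privacy and network topology. Their proof derives a recursion and a series for the error covariance matrix, computes the largest singular value of a deflated update matrix, and identifies the limiting covariance as the unique solution of a Lyapunov equation by citing~\cite{gahinet}. It then imports a trace inequality from~\cite{kwon} and evaluates the trace of the projected noise covariance. We know of no other proof of this bound. An earlier bound by the same authors~\cite{hh20} uses the Kemeny constant of a Markov chain and retains only the largest privacy variance.

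Closely related work concerns noisy consensus. Xiao, Boyd, and Kim~\cite{xbk} express the steady-state disagreement through the eigenvalues of a symmetric update matrix when the nodes' noises are uncorrelated and have equal variance. That setting excludes private formation control, where privacy levels differ and all neighbors of an agent receive the same noise sample. Jadbabaie and Olshevsky~\cite{jo} allow any noise covariance for reversible stochastic updates, using covariance recursions and hitting times. Rajagopal and Wainwright~\cite{rw} treat decaying stepsizes by examining the diagonal of a Lyapunov equation in the Laplacian eigenbasis. Eigenvector expansions are also used in continuous time with heterogeneous or correlated noise~\cite{kk,hst}.

Expansion in Laplacian eigenvectors is thus a classical idea, and we borrow it. Our observation is that applying it before taking second moments removes every matrix step listed above. The modes may be correlated, but the error is the sum of their squares, so their correlations are never needed. Parseval's identity then produces the constants in the bound.

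This paper contributes the following for connected, undirected networks with independent noise sources:
\begin{itemize}
\item A short, self-contained proof of the corrected bound, including existence of the steady state, for $\gamma(\lambda_2+\lambda_N)\le2$. This is the whole range of stepsizes on which the argument of~\cite{hh} is valid.
\item From the same computation, an exact error formula and a bound for all stable stepsizes, i.e., for $\gamma\lambda_N<2$.
\item Examples showing that the corrected bound is attained and that it is false without either correction.
\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:problem} set up the model, and Section~\ref{sec:performance} contains the proof. Section~\ref{sec:codesign} returns to co-design, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusions} summarizes.

\emph{Notation:} We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. In $\mathbb{R}^N$, the all-ones vector is $\one$ and the standard basis is $u_1,\dots,u_N$.

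\section{Background and Preliminaries}\label{sec:background}

\subsection{Graph Theory Background}

\begin{assumption}\label{as:graph}
The communication graph has $N\ge2$ nodes and is simple, undirected, and connected. Its weights satisfy $w_{ij}=w_{ji}>0$ on edges and $w_{ij}=0$ otherwise.
\end{assumption}

Let $w_i=(w_{i1},\dots,w_{iN})^T$, let $d_i=\one^Tw_i$ be the weighted degree of node $i$, and set
\[
C_i=\sum_{j=1}^Nw_{ij}^2-\frac{d_i^2}{N}.
\]
The Laplacian $L=\operatorname{diag}(d_1,\dots,d_N)-[w_{ij}]$ is symmetric, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Fix corresponding orthonormal eigenvectors $\phi_1=\one/\sqrt N,\phi_2,\dots,\phi_N$. Parseval's identity, with the $\phi_1$ term removed, says that
\begin{equation}\label{eq:parseval}
\sum_{m=2}^N(\phi_m^Tz)^2=\Big\|z-\frac{\one^Tz}{N}\one\Big\|^2=\|z\|^2-\frac{(\one^Tz)^2}{N}\qquad\text{for all }z\in\mathbb{R}^N.
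\end{equation}

\subsection{Differential Privacy Background}

Agent $i$ has state $x_i(k)\in\mathbb{R}^d$ and transmits $x_i(k)+v_i(k)$, where $v_i(k)\sim\mathcal N(0,\sigma_i^2I_d)$ is drawn independently at each time. Given $b_i>0$, $\epsilon_i>0$, and $\delta_i\in(0,\frac12)$, define
\[
\kappa_i=\frac{b_i}{2\epsilon_i}\Big(K_{\delta_i}+\sqrt{K_{\delta_i}^2+2\epsilon_i}\Big),
\]
where $K_{\delta_i}$ is the value that a standard Gaussian exceeds with probability $\delta_i$. If $\sigma_i\ge\kappa_i$, this mechanism is $(\epsilon_i,\delta_i)$-differentially private with respect to trajectory changes of $\ell_2$ norm at most $b_i$~\cite{leny}. This fact serves only to choose $\sigma_i$, and our results hold for all $\sigma_i\ge0$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Problem Statement}

Given a stepsize $\gamma>0$ and desired offsets $\Delta_{ij}\in\mathbb{R}^d$, agent $i$ runs
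\begin{equation}\label{eq:protocol}
x_i(k+1)=x_i(k)+\gamma\sum_{j:\,w_{ij}>0}w_{ij}\big(x_j(k)+v_j(k)-x_i(k)-\Delta_{ij}\big)+n_i(k),
\end{equation}
where $n_i(k)\sim\mathcal N(0,s_i^2I_d)$ is process noise. Each agent uses its own true state and its neighbors' privatized states. This is the update analyzed in~\cite[Appendix~A.1]{hh}.

\begin{assumption}\label{as:model}
There are points $p_1,\dots,p_N\in\mathbb{R}^d$ with $\Delta_{ij}=p_j-p_i$ on every edge. The initial network state has a finite second moment, and it and all of the vectors $v_i(k)$ and $n_i(k)$ are mutually independent.
\end{assumption}

For $l\in[d]$, let $\bar x_{[l]}(k)\in\mathbb{R}^N$ collect the $l^{th}$ coordinates of the vectors $x_i(k)-p_i$. Following~\cite{hh}, define
\[
e_{[l]}(k)=\bar x_{[l]}(k)-\frac{\one^T\bar x_{[l]}(k)}{N}\one,
\qquad
e_{ss}=\lim_{k\to\infty}\frac dN\,\E\|e_{[l]}(k)\|^2.
\]

\begin{problem}\label{prob:main}
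Give conditions on $\gamma$ under which $e_{ss}$ exists and does not depend on $l$, and bound it in terms of the noise variances and the network.
\end{problem}

The answer printed in~\cite[Theorem~2]{hh} takes $\sigma_i^2=\kappa_i$, places no upper limit on $\gamma$, and reads
\begin{equation}\label{eq:printed}
e_{ss}\le\frac{\gamma d\sum_{i=1}^NC_i\kappa_i+\frac{N-1}{N\gamma}\sum_{i=1}^Ns_i^2}{N\lambda_2(2-\gamma\lambda_2)}.
\end{equation}
Section~\ref{sec:examples} shows that~\eqref{eq:printed} is false in this generality. Theorem~\ref{thm:bound} is its corrected form.

\subsection{Network-Level Dynamics}

We group the noise by the agent that generates it. Write $v_{i,l}(k)$ and $n_{i,l}(k)$ for the $l^{th}$ coordinates of $v_i(k)$ and $n_i(k)$.

\begin{lemma}\label{lem:dynamics}
Under Assumptions~\ref{as:graph} and~\ref{as:model}, the update~\eqref{eq:protocol} gives
\begin{equation}\label{eq:dynamics}
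\bar x_{[l]}(k+1)=(I_N-\gamma L)\bar x_{[l]}(k)+\sum_{i=1}^N\big(\gamma v_{i,l}(k)\,w_i+n_{i,l}(k)\,u_i\big).
\end{equation}
\end{lemma}
\begin{proof}
This is a direct substitution, written out in Appendix~\ref{app:dynamics}.
\end{proof}

\section{Performance of Private Formations (Solution to Problem~\ref{prob:main})}\label{sec:performance}

\subsection{A Scalar Recursion}

For $2\le m\le N$, define
\[
q_m=\sum_{i=1}^N\Big(\gamma^2\sigma_i^2(\phi_m^Tw_i)^2+s_i^2(\phi_m^Tu_i)^2\Big)\ge0,
\qquad\text{and let}\qquad
f(\lambda)=\lambda(2-\gamma\lambda).
\]

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:graph} and~\ref{as:model} hold, and let $\gamma\lambda_N<2$. Then $e_{ss}$ exists, is independent of $l$ and of the initial state, and equals
\begin{equation}\label{eq:exact}
e_{ss}=\frac{d}{N\gamma}\sum_{m=2}^N\frac{q_m}{f(\lambda_m)}.
\end{equation}
\end{theorem}

\begin{proof}
For $m\ge2$, set $\xi_m(k)=\phi_m^T\bar x_{[l]}(k)$. Multiply~\eqref{eq:dynamics} by $\phi_m^T$, square, and take expectations. The $2N$ noise variables at time $k$ have mean zero and are independent of each other and of $\xi_m(k)$, so the cross terms vanish:
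\begin{equation}\label{eq:scalar}
\E[\xi_m(k+1)^2]=(1-\gamma\lambda_m)^2\,\E[\xi_m(k)^2]+q_m.
\end{equation}
Since $0<\gamma\lambda_m<2$, the coefficient $(1-\gamma\lambda_m)^2=1-\gamma f(\lambda_m)$ lies in $[0,1)$. Hence $\E[\xi_m(k)^2]$ converges to the fixed point $q_m/(\gamma f(\lambda_m))$. By~\eqref{eq:parseval}, $\|e_{[l]}(k)\|^2=\sum_{m=2}^N\xi_m(k)^2$, and~\eqref{eq:exact} follows.
\end{proof}

\subsection{Analytical Bound}

\begin{theorem}\label{thm:bound}
Let Assumptions~\ref{as:graph} and~\ref{as:model} hold. If $\gamma(\lambda_2+\lambda_N)\le2$, then $e_{ss}$ exists and
\begin{equation}\label{eq:bound}
e_{ss}\le\frac{\gamma d\sum_{i=1}^NC_i\sigma_i^2+d\,\frac{N-1}{N\gamma}\sum_{i=1}^Ns_i^2}{N\lambda_2(2-\gamma\lambda_2)}.
\end{equation}
If instead $2/(\lambda_2+\lambda_N)<\gamma<2/\lambda_N$, the same holds with $\lambda_N$ in place of $\lambda_2$ in~\eqref{eq:bound}.
\end{theorem}

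\begin{proof}
In both cases $\gamma\lambda_N<2$, so~\eqref{eq:exact} holds. Identity~\eqref{eq:parseval} with $z=w_i$ and $z=u_i$ gives
\[
\sum_{m=2}^Nq_m=\gamma^2\sum_{i=1}^NC_i\sigma_i^2+\frac{N-1}{N}\sum_{i=1}^Ns_i^2.
\]
Since $f$ is concave, every denominator $f(\lambda_m)$ in~\eqref{eq:exact} is at least $\min\{f(\lambda_2),f(\lambda_N)\}>0$. This minimum is $f(\lambda_2)$ in the first case and $f(\lambda_N)$ in the second, because
\[
f(\lambda_N)-f(\lambda_2)=(\lambda_N-\lambda_2)\big(2-\gamma(\lambda_2+\lambda_N)\big).\qedhere
\]
\end{proof}

This solves Problem~\ref{prob:main}. The remainder of the paper relates the result to~\cite{hh}.

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
Theorem~\ref{thm:bound} contains all that the proof of~\cite[Theorem~2]{hh} establishes. It differs from~\eqref{eq:printed} in three ways, of which the first two are corrections.
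\begin{enumerate}
\item \emph{Stepsize.} That proof relies on~\cite[Lemma~4]{hh}, which asserts that $\mathcal M=I_N-\gamma L-\frac1N\one\one^T$ has largest singular value $1-\gamma\lambda_2$. This symmetric matrix has eigenvalues $0$ and $1-\gamma\lambda_m$ for $m\ge2$, so its largest singular value is $\max\{1-\gamma\lambda_2,\gamma\lambda_N-1\}$. The assertion therefore holds exactly when $\gamma(\lambda_2+\lambda_N)\le2$.
\item \emph{Dimension.} The last step of~\cite[Appendix~B]{hh} multiplies both noise terms by $d/N$, which gives~\eqref{eq:bound}. The factor $d$ on the second term is missing from~\eqref{eq:printed}. This makes no difference when $d=1$ or there is no process noise.
\item \emph{Calibration.} We leave $\sigma_i$ arbitrary. Setting $\sigma_i^2=\kappa_i$, as in~\cite[Theorem~1]{hh}, gives the privacy term of~\eqref{eq:printed} exactly. Setting $\sigma_i=\kappa_i$, as the Gaussian mechanism prescribes, puts $\kappa_i^2$ in place of $\kappa_i$.
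\end{enumerate}
\end{remark}

\begin{remark}[The Lyapunov equation]
Although we did not need the covariance characterization in~\cite[Theorem~1]{hh}, it follows in the same way when $\gamma\lambda_N<2$. Let $\Xi_z$ be the covariance of the noise sum in~\eqref{eq:dynamics}, and let $P=I_N-\frac1N\one\one^T$. For $m,r\ge2$, the moment $\E[\xi_m(k)\xi_r(k)]$ obeys a recursion of the form~\eqref{eq:scalar}, with coefficient $(1-\gamma\lambda_m)(1-\gamma\lambda_r)\in(-1,1)$ and constant term $\phi_m^T\Xi_z\phi_r$. It thus converges to a unique fixed point. These fixed-point equations, together with a zero first row and column, are the entries of $\Xi_\infty=\mathcal M\Xi_\infty\mathcal M+P\Xi_zP$ in the basis $\phi_1,\dots,\phi_N$.
\end{remark}

\section{Consequences for Co-design}\label{sec:codesign}

The relaxed co-design program in~\cite[Problem~3]{hh} varies the edge weights under a budget $\operatorname{Tr}(L)\le2B$, and it replaces $\lambda_2$ in the error bound by a variable $y\le\lambda_2$. One check on the budget enforces the stepsize condition for all connected designs at once.

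\begin{corollary}\label{cor:codesign}
Let Assumptions~\ref{as:graph} and~\ref{as:model} hold with $N\ge3$, $\operatorname{Tr}(L)\le2B$, and $\gamma B\le1$. Then~\eqref{eq:bound} holds, and it remains true when $\lambda_2$ is replaced by any $y\in(0,\lambda_2]$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:codesign}.
\end{proof}

The simulations in~\cite{hh} have $N=10$, $\gamma=1/20$, and $B\le8$, so they satisfy the stepsize condition.

\section{Examples}\label{sec:examples}

Both examples use unit edge weights and are computed exactly from~\eqref{eq:exact}.

\medskip
\emph{Example 1: (Equality, and the factor $d$)}
On the complete graph, $\lambda_2=\dots=\lambda_N=N$. All denominators in~\eqref{eq:exact} agree, so~\eqref{eq:bound} is an equality for every $\gamma<2/N$ and all noise variances. Take $\sigma_i^2=\kappa_i$. If $d\ge2$ and some $s_i>0$, the right side of~\eqref{eq:printed} is strictly smaller than that of~\eqref{eq:bound}. Hence~\eqref{eq:printed} fails, however small $\gamma$ is.\hfill$\triangle$

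\medskip
\emph{Example 2: (The stepsize threshold)}
The cycle on four nodes has Laplacian eigenvalues $0,2,2,4$, so the condition $\gamma(\lambda_2+\lambda_N)\le2$ reads $\gamma\le\frac13$. Here $\phi_4=\frac12(1,-1,1,-1)^T$, $w_i=\frac12\one\pm\phi_4$, and $C_i=1$. Take all $s_i=0$ and let $S=\sum_i\sigma_i^2>0$. Then $q_2=q_3=0$ and $q_4=\gamma^2S$. For $\gamma<\frac12$, we obtain
\[
e_{ss}=\frac{\gamma dS}{32(1-2\gamma)},
\qquad\text{while the right side of~\eqref{eq:bound} is}\qquad
\frac{\gamma dS}{16(1-\gamma)}.
\]
The first quantity exceeds the second exactly when $\gamma>\frac13$. Thus the constant $2$ in the stepsize condition cannot be increased, and taking $\sigma_i^2=\kappa_i$ contradicts~\eqref{eq:printed} even for $d=1$. The matrix $I_N-\gamma L$ is doubly stochastic with positive diagonal throughout $\frac13<\gamma<\frac12$, so that property is not a sufficient substitute.\hfill$\triangle$

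\section{Conclusions}\label{sec:conclusions}

For $\gamma\lambda_N<2$, the steady-state error of private formation control on a connected, undirected graph is a sum of fixed points of scalar recursions. Parseval's identity adds up their numerators, and the smallest denominator belongs to $\lambda_2$ when $\gamma(\lambda_2+\lambda_N)\le2$. These facts prove the corrected Hawkins--Hale bound. The argument uses only the independence, zero means, and variances of the noise coordinates, so it also applies to non-Gaussian noise with those properties. It does rely on orthogonal eigenvectors, and it does not address general directed graphs.

\appendix
\section{Proofs of Supporting Results}

\subsection{Proof of Lemma~\ref{lem:dynamics}}\label{app:dynamics}
Put $\bar x_i=x_i-p_i$. On every edge, $x_j-x_i-\Delta_{ij}=\bar x_j-\bar x_i$, so~\eqref{eq:protocol} becomes
\[
\bar x_i(k+1)=\bar x_i(k)-\gamma\sum_{j=1}^NL_{ij}\bar x_j(k)+\gamma\sum_{j=1}^Nw_{ij}v_j(k)+n_i(k).
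\]
Since $w_{ij}=w_{ji}$, the $l^{th}$ coordinate of this equation is row $i$ of~\eqref{eq:dynamics}.\qed

\subsection{Proof of Corollary~\ref{cor:codesign}}\label{app:codesign}
For $N\ge3$ we have $\gamma(\lambda_2+\lambda_N)\le\gamma\operatorname{Tr}(L)\le2\gamma B\le2$, so~\eqref{eq:bound} holds. It also follows that $\lambda_2\le1/\gamma$. Since $f$ is strictly increasing on $[0,1/\gamma]$, we have $0<f(y)\le f(\lambda_2)$.\qed

\end{document}
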